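\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}[section]
\newcommand{\wmax}{W_{\max}}
\newcommand{\sh}{\hat{\sigma}}
\newcommand{\wh}{\hat{w}}
\allowdisplaybreaks

\begin{document}
\title{Global Stability Analysis of a Fluid Model for TCP CUBIC:\\ a Delay Threshold and the Rate of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vardoyan, Hollot and Towsley introduced a delayed fluid model for TCP CUBIC and proved that its fixed point is locally asymptotically stable. Their simulations suggest that stability is not always global, but they give no criterion for when it is. Let $C$ be the per-flow capacity, $\tau$ the delay, $b\in(0,1)$ and $c>0$ the constants of the algorithm, and $\theta=(cC^2\tau^5)^{1/3}$. For this model, we: (1) prove \emph{global} asymptotic stability whenever $bC\tau\ge1$ and $\theta\le1/25$; (2) determine the exact threshold $\theta^*(b)$ for global stability in the limit of small equilibrium loss probability; and (3) show, for all parameters, that a convergent solution approaches the fixed point either exponentially or as $t^{-1/2}$ with an explicit constant, improving the earlier bound $O(t^{-1/4})$. More precisely, (2) says that for each $\epsilon>0$ and all sufficiently small equilibrium loss probabilities, the fixed point is globally asymptotically stable if $\theta\le\theta^*(b)-\epsilon$. If instead $\theta\ge\theta^*(b)+\epsilon$, it coexists with a periodic solution and an open set of solutions that never converge.
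\end{abstract}

\section{Introduction}
CUBIC \cite{cubic} is among the most widely used congestion control algorithms. Its congestion window (\emph{cwnd}) depends on the window before the last loss and on the time since that loss. Vardoyan \emph{et al.} \cite{vht} built a fluid model on these two variables and showed that its fixed point is locally uniformly asymptotically stable for every capacity and delay.

A local result says little about a flow that enters congestion avoidance far from equilibrium. In the simulations of \cite{vht} at 1 Gbps, flows with delays of 1 ms and 10 ms settle down, while flows with a delay of 100 ms can fail to do so. Since the fixed point is stable in all three cases, the difference cannot be seen by expanding about it. The goal of this paper is to find the parameter responsible for the difference, and the value at which the behavior changes.

Our analysis rests on two observations. First, a window that fails to converge must oscillate with an amplitude that is bounded below, and for short delays no solution can sustain that amplitude. Second, when the equilibrium loss probability is small, losses in such an oscillation arrive in short bursts. Global stability then depends on whether a burst can leave the recorded maximum window lower than it found it.

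With $\theta=(cC^2\tau^5)^{1/3}$, we obtain the following for the model of \cite{vht}:
\begin{itemize}
\item global asymptotic stability when $bC\tau\ge1$ and $\theta\le1/25$ (Theorem \ref{thm:explicit}),
\item a formula for the value $\theta^*(b)$ at which global stability is lost, in the limit of small equilibrium loss probability, with a periodic solution beyond that value (Theorem \ref{thm:threshold}),
\item the exact rate of convergence to the fixed point, for all parameters (Theorem \ref{thm:rate}).
\end{itemize}

Section \ref{background} reviews earlier work, and Section \ref{model} recalls and rescales the model. Section \ref{analysis} contains the theorems and their proofs. Section \ref{simulations} compares them with the simulations of \cite{vht}, and Section \ref{conclusion} concludes.

\section{Background}\label{background}
In \cite{misra}, Misra \emph{et al.} give the standard fluid model for TCP Reno. Deb and Srikant \cite{deb} and Peet and Lall \cite{peet} prove global stability for other congestion controllers with delay. Chen \emph{et al.} \cite{chen} study both global stability and periodic behavior for TCP with active queue management. Poojary and Sharma \cite{poojary} prove a convergence result for CUBIC under a deterministic loss model, in which the loss probability does not respond to the window.

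The closest work is \cite{vht}, where a Lyapunov--Razumikhin function yields local stability and a local bound of order $t^{-1/4}$. Scherrer \emph{et al.} \cite{scherrer} use a delay-free version of the same equations to study CUBIC in competition with BBR. They treat the degenerate linearization by a center manifold reduction, and the exponent in our Theorem \ref{thm:rate} is the one such a reduction suggests. The oscillations they find are driven by BBR's probing, whereas ours involve CUBIC alone. We know of no earlier proof of global stability, or of its failure, for the delayed model.

We borrow two classical ideas. Bounding the upper and lower limits of a solution in terms of each other goes back to Wright \cite{wright}; see also Liz \emph{et al.} \cite{liz}. Reducing a delay equation to a map of an interval, when the feedback is constant for a full delay, appears for example in an der Heiden and Mackey \cite{heiden}.

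\section{The Model}\label{model}
\subsection{TCP CUBIC Fluid Model}
Fix $b\in(0,1)$ and $c,C,\tau>0$. Let $\wmax$ be the window before the last loss, $s$ the time since that loss, and $W$ the current window. Write $u^+=\max(u,0)$. With the loss probability $p=(1-C\tau/W)^+$, the model of \cite{vht} is
\begin{equation}\label{eq:model}
\begin{gathered}
\dot W_{\max}=(W-\wmax)\frac{(W(t-\tau)-C\tau)^+}{\tau},\qquad
\dot s=1-s\,\frac{(W(t-\tau)-C\tau)^+}{\tau},\\
W=\wmax+c\left(s-\sqrt[3]{b\wmax/c}\right)^3 .
\end{gathered}
\end{equation}
An initial function is any continuous pair $(\wmax,s)$ on $[-\tau,0]$ with $\wmax>0$ and $s\ge0$. The unique fixed point $(\hat W,\hat s)$ and its loss probability $\hat p$ are given by
\[
\hat W(\hat W-C\tau)^3=c\tau^3/b,\qquad \hat s=\sqrt[3]{b\hat W/c},\qquad \hat p=1-C\tau/\hat W>0 .
\]
We use one earlier result.

\begin{theorem}[\cite{vht}, Section 4.5]\label{thm:local}
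The fixed point of \eqref{eq:model} is locally uniformly asymptotically stable.
\end{theorem}

To prove global asymptotic stability, it therefore suffices to show that every solution converges to the fixed point.

\subsection{Change of Variables}
We measure windows in units of $C\tau$ and time in units of $(C\tau/c)^{1/3}$. Let $m,\sigma,w,d$ be the rescaled $\wmax,s,W,\tau$, and put $k=(C^4\tau/c)^{1/3}$. Define
\[
K(u)=(bu)^{1/3},\qquad \Lambda(u)=k(u-1)^+,\qquad \Phi=\sigma-K,\qquad y=\Phi/K\ge-1,
\]
where $K$ without an argument means $K(m)$. Then \eqref{eq:model} becomes
\begin{equation}\label{eq:scaled}
\dot m=\lambda(w-m),\qquad \dot\sigma=1-\lambda\sigma,\qquad w=m+\Phi^3=m(1+by^3),\qquad \lambda(t)=\Lambda(w(t-d)).
\end{equation}
The parameters are related by
\[
kd=C\tau,\qquad kd^2=\theta,\qquad k=\frac{(1-\hat p)^{4/3}}{b^{1/3}\hat p}.
\]
In particular, for fixed $b$, we have $\hat p\to0$ if and only if $k\to\infty$. At the fixed point, $m=w=\wh>1$ and $\sigma=\sh=K(\wh)$. The function $\Lambda(u)K(u)$ is less than $1$ for $u<\wh$, equal to $1$ at $\wh$, and greater than $1$ for $u>\wh$.

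Differentiating along \eqref{eq:scaled} gives
\begin{equation}\label{eq:derivs}
\dot K=\tfrac b3\lambda Ky^3,\qquad \dot y=\frac1K-\lambda G(y),\qquad \dot w=3\Phi^2(1-\lambda g),
\end{equation}
where
\[
G(y)=(1+y)\left(1+\tfrac b3y^3\right),\qquad g=K\left(1+\tfrac23y+\tfrac b3y^3\right)>0 .
\]

\begin{claim}\label{cl:signs}
If $y\ge0$, then $K(w)\le\min(g,\sigma)$. If $0\le y\le1$, then $g\le\sigma$. If $y\le0$, then $\sigma\le g\le K(w)$.
\end{claim}
\begin{proof}
We have $K(w)=K(1+by^3)^{1/3}$, $\sigma=K(1+y)$ and $g-\sigma=K(by^3-y)/3$. For $y\ge0$, the number $(1+by^3)^{1/3}$ is at most $1+by^3/3$ and at most $1+y$. For $0\le y\le1$, we have $by^3\le y$. For $-1\le y\le0$, we have $y\le by^3$, so $\sigma\le g\le K(1+by^3)\le K(w)$.
\end{proof}

\section{Analysis of TCP CUBIC}\label{analysis}
We first show that solutions are bounded. Next, we bound from below the amplitude of any persistent oscillation, which gives an explicit condition for global stability. We then analyze a single burst of losses to locate the threshold. Finally, we find the rate of convergence.

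\subsection{Existence and Boundedness of Solutions}
On each interval $[jd,(j+1)d]$, the function $\lambda$ is already known, so \eqref{eq:scaled} is an ordinary differential equation. The equation for $\sigma$ is linear and preserves $\sigma\ge0$. Also, $\dot K\ge-b\lambda K/3$, and $\dot K\le0$ when $K\ge\sigma$. Hence there is a unique solution for all $t\ge0$, with $m>0$ and $\sigma\ge0$.

We measure the size of the state by $R=\max(K,2\sigma)$. If $K\ge2\sigma$, then $y\le-1/2$, so $\dot K\le-b\lambda K/24$. Since $2\dot\sigma=2-2\lambda\sigma$, it follows that almost everywhere
\begin{equation}\label{eq:R}
\dot R\le2-\alpha\lambda R,\qquad \alpha=b/24 .
\end{equation}
Moreover, $(1-b)m\le w\le m+\sigma^3$ and $w\ge K^3+(\sigma-K)^3\ge\sigma^3/4$. Thus there are constants $\gamma_1,\gamma_2>0$, depending only on $b$, with
\begin{equation}\label{eq:compare}
\gamma_1R^3\le w\le\gamma_2R^3 .
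\end{equation}

\begin{claim}\label{cl:bounded}
For every solution, $w_-=\liminf_{t\to\infty}w$ and $w_+=\limsup_{t\to\infty}w$ satisfy
\[
0<w_-\le\liminf m\le\limsup m\le w_+<\infty .
\]
If $w_-=w_+$, the solution converges to the fixed point.
\end{claim}
\begin{proof}
For $t\ge d$, \eqref{eq:R} gives $R(t-d)\ge R(t)-2d$. By \eqref{eq:compare}, $\lambda(t)$ is therefore large whenever $R(t)$ is large, and then $\dot R<0$. So $R$, $w$ and $\lambda$ are bounded. It follows that $\liminf\sigma>0$, and hence $w_->0$.

Since $\sigma$ is bounded, its equation forces $\int_0^\infty\lambda\,dt=\infty$. The bounds on $m$ now follow from $\dot m=\lambda(w-m)$.

If $w\to u$, then $m\to u$, $\sigma\to K(u)$ and $\dot\sigma\to1-\Lambda(u)K(u)$. The last limit must vanish, so $u=\wh$.
\end{proof}

By the Arzel\`a--Ascoli theorem, for any $t_j\to\infty$, a subsequence of the translates $(m,\sigma)(t_j+\cdot)$ converges locally uniformly to a solution defined on all of $\mathbb R$. We call it a \emph{limit solution}. On every limit solution, $m$ and $w$ take values in $[w_-,w_+]$.

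\subsection{Stability Analysis}
For a given solution, define
\[
D=(w_+-w_-)^{1/3},\qquad \lambda_\pm=\Lambda(w_\pm),\qquad E=\lambda_+d .
\]
On a limit solution, $|\Phi|\le D$, and the integral of $\lambda$ over an interval of length $d$ is at most $E$.

\begin{claim}\label{cl:amplitude}
Suppose that a solution does not converge to the fixed point. Then:
\begin{itemize}
\item[(a)] $w_-<\wh<w_+\le\wh+3dD^2$, and $E\le d/\sh+3\theta D^2$;
\item[(b)] some limit solution has $w(0)=w_-$ and $w(-d)>\wh$;
\item[(c)] if $E\le1/5$, then $20\,\theta\sh D\ge1$.
\end{itemize}
\end{claim}
\begin{proof}
By Claim \ref{cl:bounded}, $D>0$. So there are times $t_j\to\infty$ with $w(t_j)\to w_+$ and $\dot w(t_j)>0$. By \eqref{eq:derivs}, $\lambda g<1$ at these times. We obtain a limit solution, the \emph{peak solution}, with $w(0)=w_+$ and $\lambda(0)g(0)\le1$. Since $m(0)\le w_+$, we have $y(0)\ge0$, and Claim \ref{cl:signs} gives
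\begin{equation}\label{eq:peak}
\Lambda(w(-d))K(w_+)\le1,\qquad \sigma(0)\ge K(w_+).
\end{equation}
In the same way, we obtain a \emph{trough solution} with $w(0)=w_-$, $y(0)\le0$ and
\begin{equation}\label{eq:trough}
\Lambda(w(-d))K(w_-)\ge1,\qquad \sigma(0)\le K(w_-).
\end{equation}
These inequalities imply $\Lambda(w_-)K(w_-)<1<\Lambda(w_+)K(w_+)$. Hence
\[
P=w_+-\wh>0,\qquad N=\wh-w_->0,\qquad P+N=D^3 .
\]
Now \eqref{eq:peak} shows that $w(-d)<\wh$ on the peak solution, and \eqref{eq:trough} shows that $w(-d)>\wh$ on the trough solution. This proves (b). Since $\dot w\le3D^2$, the peak solution gives
\begin{equation}\label{eq:Pcrude}
P\le3dD^2 .
\end{equation}
Together with $\lambda_+=1/\sh+kP$, this proves (a).

For (c), assume $E\le1/5$, so that
\[
\int_{-d}^0e^{\lambda_+|t|}dt=d\,\frac{e^E-1}{E}\le\frac{10}{9}d .
\]
Put $\Gamma=\frac{10}{3}kd\sh D^2$. We show that $P\le\Gamma N$ and $N\le\Gamma P$.

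On the peak solution, let $t_0$ be the last time in $(-d,0)$ at which $w=\wh$. On $[t_0,0]$ we have $w\ge\wh$, so Claim \ref{cl:signs} gives $g\ge\min(\sh,\sigma)$. The function $q=1-\lambda_-\sigma$ satisfies
\[
\dot q=-\lambda_-(1-\lambda\sigma)\ge-\lambda_-q,\qquad q(0)\le1-\lambda_-\sh\le k\sh N .
\]
Thus $q(t)\le k\sh Ne^{\lambda_+|t|}$ for $t\le0$. On $[t_0,0]$, it follows that
\[
1-\lambda g\le\max(1-\lambda_-\sh,\,q)\le k\sh Ne^{\lambda_+|t|}.
\]
Integrating $\dot w=3\Phi^2(1-\lambda g)$ over $[t_0,0]$ gives $P\le\Gamma N$.

On the trough solution, we first note that $y\le1$ on $[-d,0]$. Indeed, $\dot y\ge-\frac83\lambda$ while $0\le y\le1$, so a passage from $y=1$ to $y(0)\le0$ would require $\int\lambda\ge3/8>E$. Let $t_0$ again be the last time in $(-d,0)$ at which $w=\wh$. On $[t_0,0]$ we have $w\le\wh$, so Claim \ref{cl:signs} gives $g\le\max(\sh,\sigma)$. The function $q=\lambda_+\sigma-1$ satisfies
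\[
\dot q=\lambda_+(1-\lambda\sigma)\ge-\lambda_+q,\qquad q(0)\le\lambda_+\sh-1=k\sh P .
\]
As before, $\lambda g-1\le k\sh Pe^{\lambda_+|t|}$ on $[t_0,0]$, and integration gives $N\le\Gamma P$.

The two inequalities force $\Gamma\ge1$. Using \eqref{eq:Pcrude},
\[
D^3=P+N\le2\Gamma P\le6\Gamma dD^2=20\,\theta\sh D^4 . \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:explicit}
If $bC\tau\ge1$ and $\theta\le1/25$, the fixed point of \eqref{eq:model} is globally asymptotically stable.
\end{theorem}
\begin{proof}
Suppose that some solution does not converge to the fixed point. We have $d=\theta/(C\tau)\le b\theta$ and $\sh\ge b^{1/3}\ge b$, so $d/\sh\le\theta$. Also, $D$ and $\sh$ are at most $w_+^{1/3}$, and $w_+>1$. Since $kd\ge1$, Claim \ref{cl:amplitude}(a) gives
\[
w_+-1\le E\le\theta(1+3w_+).
\]
Hence $w_+\le13/11$ and $E\le2/11<1/5$. But $20\,\theta\sh D\le\frac45w_+\le\frac{52}{55}<1$, contradicting Claim \ref{cl:amplitude}(c).
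\end{proof}

\subsection{The Stability Threshold}
During a short burst of losses, the term $1$ in $\dot\sigma$ has little effect. We therefore write $X=(m,\sigma)$, use the accumulated loss $\ell=\int\lambda\,dt$ as a clock, and let $F_\ell$ be the flow of
\[
\frac{dm}{d\ell}=w-m,\qquad \frac{d\sigma}{d\ell}=-\sigma .
\]
Along this flow,
\begin{equation}\label{eq:flow}
\frac{dy}{d\ell}=-G(y),\qquad \frac{d\ln m}{d\ell}=by^3,\qquad \frac{dw}{d\ell}=-3\Phi^2g .
\end{equation}
Since $y$ vanishes at most once, $w$ is strictly decreasing in $\ell$.

For $\mu\in(0,1]$, let $S(\mu)$ be the unique state with $m=\mu$ and $w=1$. It has $\Phi=(1-\mu)^{1/3}$. If $\mu<1$, it has $y=a>0$, where $\mu=1/(1+ba^3)$. Along $F_\ell S(\mu)$, the variable $y$ then decreases from $a$ toward $-1$. So $m$ first rises and then falls, and it returns to $\mu$ when $y$ reaches the unique $\zeta(a)\in(-1,0)$ with
\[
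\int_{\zeta(a)}^a\frac{y^3\,dy}{(1+y)(1+by^3/3)}=0 .
\]
Since $\sigma$ decays as $e^{-\ell}$, the return occurs at $\ell^*(a)=\ln\frac{1+a}{1+\zeta(a)}$. Thus $m>\mu$ for $0<\ell<\ell^*(a)$, and $m<\mu$ for $\ell>\ell^*(a)$. We will see that a burst starting from $S(\mu)$ carries a loss of at most about $\frac32\theta(1-\mu)^{2/3}$. Accordingly, we define
\begin{equation}\label{eq:thetastar}
\theta^*(b)=\inf_{a>0}\frac{\ell^*(a)}{\frac32(1-\mu)^{2/3}}
=\inf_{a>0}\ \frac23\left(1+\frac1{ba^3}\right)^{2/3}\ln\frac{1+a}{1+\zeta(a)} .
\end{equation}
This number is finite. It is also positive, because the expression in \eqref{eq:thetastar} is at least $\frac23\max(1,a^{-2})\ln(1+a)\ge\frac23\ln2$.

\begin{theorem}\label{thm:threshold}
For every $b\in(0,1)$ and $\epsilon>0$, there is a $p_0>0$ such that the following hold for all $c,C,\tau>0$ with $\hat p\le p_0$.
\begin{itemize}
\item[(i)] If $\theta\le\theta^*(b)-\epsilon$, the fixed point of \eqref{eq:model} is globally asymptotically stable.
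\item[(ii)] If $\theta\ge\theta^*(b)+\epsilon$, then \eqref{eq:model} has a nonconstant periodic solution. Moreover, there is a nonempty open interval $J\subset(0,C\tau)$ such that no solution with $\wmax(0)\in J$ and $W<C\tau$ on $[-\tau,0]$ converges to the fixed point.
\end{itemize}
\end{theorem}

We prove both parts by considering sequences of parameters with $b$ fixed and $k\to\infty$. We usually omit the index of the sequence. The symbols $O(\cdot)$ and $o(\cdot)$ refer to this limit.

By a \emph{rectangle} we mean a set $[r_1,r_2]\times[0,r_3]$ with $r_1>0$. Suppose that a solution stays in a fixed rectangle on $[t_0,t]$, and that $\ell=\int_{t_0}^t\lambda$ is at most a fixed constant. Then
\begin{equation}\label{eq:approx}
X(t)=F_\ell X(t_0)+O(t-t_0).
\end{equation}
To see this, let $f$ be the vector field of $F$. Then $\dot X=\lambda f(X)+(0,1)$, while $Y(t)=F_{\ell(t)}X(t_0)$ satisfies $\dot Y=\lambda f(Y)$. Both curves stay in a fixed larger rectangle, on which $f$ is Lipschitz, so Gronwall's inequality gives \eqref{eq:approx}.

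\subsubsection*{Below the Threshold}
The next claim bounds the loss in one delay interval. It does not assume that the burst is preceded by a period without losses.

\begin{claim}\label{cl:burst}
Let $k\to\infty$ and $\theta\to\theta_\infty\in(0,\infty)$. For each member of the sequence, let $X$ be a solution on $\mathbb R$ that lies in a fixed rectangle and satisfies $\sup m,\ \sup w\le1+O(d)$ and $w(-d)\ge1$. Then, along a subsequence,
\[
X(-d)\to S(\mu),\qquad X(0)\to F_\ell S(\mu),
\]
for some $\mu\in(0,1]$ and $0\le\ell\le\frac32\theta_\infty(1-\mu)^{2/3}$.
\end{claim}
\begin{proof}
We have $d\to0$, and the loss over an interval of length $d$ is $O(kd^2)=O(1)$. Pass to a subsequence along which
\[
X(-2d)\to X_0,\qquad \int_{-2d}^{-d}\lambda\to\ell_0,\qquad \int_{-d}^0\lambda\to\ell .
\]
By \eqref{eq:approx}, $w(X_0)\le1\le w(F_{\ell_0}X_0)$. Since $w$ strictly decreases along the flow, $\ell_0=0$ and $X_0=S(\mu)$ for some $\mu\in(0,1]$. Hence $X\to S(\mu)$ uniformly on $[-2d,-d]$, and $X(0)\to F_\ell S(\mu)$.

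Let $h=(w(-2d)-1)^+/d$. In the rectangle, $\dot w\le3\Phi^2\le V$ for a constant $V$. Therefore
\[
\int_{-2d}^{-d}\lambda=k\int_{-3d}^{-2d}(w-1)^+dt\ge\theta\int_0^1(h-Vu)^+du .
\]
The left side tends to $\ell_0=0$, so $h\to0$. On $[-2d,-d]$, we have $\dot w\le3(1-\mu)^{2/3}+o(1)$. Thus
\[
\int_{-d}^0\lambda=k\int_{-2d}^{-d}(w-1)^+dt\le\theta\left(h+\tfrac32(1-\mu)^{2/3}+o(1)\right). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(i)]
If the statement fails, there is a sequence with $k\to\infty$ and $\theta\le\theta^*(b)-\epsilon$, each member of which has a solution that does not converge to the fixed point. Then $d\to0$, $\wh\to1$ and $\sh\to b^{1/3}$. We pass to subsequences freely.

\emph{Step 1: uniform bounds.} Claim \ref{cl:amplitude}(a) gives $w_+\le\wh+3dw_+^{2/3}$. So $w_+$, $D$ and $E$ are bounded. If $\theta D\to0$ along a subsequence, then $E\to0$, contradicting Claim \ref{cl:amplitude}(c). We may therefore assume that
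\[
\theta\to\theta_\infty\in(0,\theta^*(b)),\qquad D\ge D_0>0 .
\]
Since $\wh-1=1/(k\sh)=O(d^2)$, we have $w_+\le1+O(d)$.

On the limit solution of Claim \ref{cl:amplitude}(b), the inequalities $\dot\sigma\ge-\lambda\sigma$ and $\dot K\ge-\lambda K$ give $R(0)\ge e^{-E}R(-d)$. By \eqref{eq:compare}, $w_-\ge(\gamma_1/\gamma_2)e^{-3E}$. Hence all limit solutions lie in one rectangle. Write $m_-=\liminf_{t\to\infty}m$, and assume that $m_-\to\mu_-$ along the sequence.

\emph{Step 2: $\mu_-<1$.} Apply Claim \ref{cl:burst} to the limit solutions of Claim \ref{cl:amplitude}(b). We get $w(F_\ell S(\mu))=\lim w_-\le1-D_0^3$, so $\ell>0$. The bound on $\ell$ then forces $\mu<1$. Since $m\ge m_-$ on limit solutions, $\mu_-\le\mu<1$.

\emph{Step 3: the lowest value of $m$.} For each member of the sequence, $m$ does not converge as $t\to\infty$. Otherwise $m$ would be constant on the limit solution of Claim \ref{cl:amplitude}(b). Then $\lambda\Phi^3\equiv0$, so $\dot w=3\Phi^2\ge0$, which contradicts $w(-d)>w(0)$.

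There are thus times $t_j\to\infty$ with $m(t_j)\to m_-$ and $\dot m(t_j)<0$. At these times $w<m$ and $\lambda>0$. They yield a limit solution with
\[
m(0)=m_-,\qquad w(0)\le m_-,\qquad w(-d)\ge1 .
\]
Apply Claim \ref{cl:burst} to these solutions. We obtain new values $\mu\ge\mu_-$ and $\ell$ such that $F_\ell S(\mu)$ has $m=\mu_-$ and $w\le\mu_-<1$. As in Step 2, $\ell>0$ and $\mu<1$. After a positive loss $\ell$, the value of $m$ is at most its initial value $\mu$. So $\ell\ge\ell^*(a)$, where $\mu=1/(1+ba^3)$, and
\[
\tfrac32\theta^*(b)(1-\mu)^{2/3}\le\ell^*(a)\le\ell\le\tfrac32\theta_\infty(1-\mu)^{2/3}.
\]
This contradicts $\theta_\infty<\theta^*(b)$.
\end{proof}

\subsubsection*{Above the Threshold}
For $\mu\in(0,1)$, let $X^\mu$ be the solution whose initial function is the constant $S(\mu)$. It has $R(0)\le4$, and
\begin{equation}\label{eq:start}
\lambda=0,\qquad w(t)-1=(\Phi_0+t)^3-\Phi_0^3\qquad\text{on }[0,d],\quad\text{where }\Phi_0=(1-\mu)^{1/3}.
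\end{equation}
The past enters \eqref{eq:scaled} only through $\lambda$. So any solution with $X(T)=S(\mu)$ and $w\le1$ on $[T-d,T]$ satisfies $X(T+t)=X^\mu(t)$ for all $t\ge0$.

Call $\mu$ \emph{regular} if, for some $t_1\in[d,2d]$, the solution $X^\mu$ has $w<1$ on $[t_1,t_1+d]$. In that case, from time $t_1+d$ on, $m$ is constant and $\sigma$ grows at unit rate until $w$ reaches $1$. This happens at a finite time $T$, which is the first time after $2d$ with $w=1$. Define
\[
\Pi(\mu)=m(T)=m(t_1+d).
\]
The same $t_1$ works for all nearby values of $\mu$, so $\Pi$ is continuous on the open set of regular points.

\begin{claim}\label{cl:interval}
Suppose that $I\subset(0,1)$ is a compact interval of regular points, with nonempty interior and $\Pi(I)\subset I$. Then the conclusions of Theorem \ref{thm:threshold}(ii) hold, with $J$ the interior of $C\tau I$.
\end{claim}
\begin{proof}
By the intermediate value theorem, $\Pi$ has a fixed point $\mu\in I$. Then $X^\mu(T+t)=X^\mu(t)$ for $t\ge0$, and $X^\mu$ is nonconstant by \eqref{eq:start}.

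If a solution has $m(0)\in I$ and $w<1$ on $[-d,0]$, it sees no loss before it reaches $S(m(0))$. It then follows the iterates of $\Pi$, so $w=1<\wh$ at arbitrarily late times.
\end{proof}

To find such an interval, we first study the limit of $\Pi$. We will use twice the following consequence of $dm/d\ell=w-m$: if $w\ge\omega>0$ while a loss $\ell$ accumulates, then at the end
\begin{equation}\label{eq:floor}
m\ge\omega(1-e^{-\ell}).
\end{equation}

\begin{claim}\label{cl:limitmap}
Let $\theta_\infty\in(\theta^*(b),\infty)$ and $L=\frac32\theta_\infty(1-\mu)^{2/3}$. Let $\Pi_\infty(\mu)$ be the $m$-coordinate of $F_LS(\mu)$. Then there are $0<\mu_1<\mu_2<1$ such that $\Pi_\infty$ maps $[\mu_1,\mu_2]$ into $(\mu_1,\mu_2)$.
\end{claim}
\begin{proof}
Use $a$ as the parameter, with $\mu=1/(1+ba^3)$. Let $\xi(a)$ be the value of $y$ at $F_LS(\mu)$. By \eqref{eq:flow},
\[
\int_\xi^a\frac{dy}{G(y)}=L,\qquad \ln\Pi_\infty=-\ln(1+ba^3)+b\int_\xi^a\frac{y^3\,dy}{G(y)} .
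\]
Define $H$ by the formula for $\Pi_\infty$, with $\xi$ replaced by $\xi_-=\min(\xi,0)$. Then $H\ge\Pi_\infty$, with equality when $\xi\le0$. Differentiating in $a$, we have
\[
L'=\frac{2L}{a(1+ba^3)},\qquad \frac{\xi'}{G(\xi)}=\frac1{G(a)}-L',
\]
and hence
\[
G(a)\frac{d\ln H}{da}=-ba^2\,\frac{3+2a+ba^3}{1+ba^3}+b|\xi_-|^3\bigl(1-G(a)L'\bigr).
\]
The first term is less than $-ba^2$. If $a\ge1$, the second term is at most $b\le ba^2$. If $a<1$ and $\xi<0$, then $L\ge a/G(a)$, so $G(a)L'\ge2/(1+ba^3)\ge1$ and the second term is nonpositive. If $\xi\ge0$, it vanishes. Thus $H$ decreases in $a$, that is, it increases in $\mu$.

By \eqref{eq:thetastar}, there is a $\mu_2$ at which $L>\ell^*$. There $\xi<0$ and $\Pi_\infty(\mu_2)<\mu_2$. For every $\mu\le\mu_2$, it follows that
\[
\Pi_\infty(\mu)\le H(\mu)\le H(\mu_2)=\Pi_\infty(\mu_2)<\mu_2 .
\]
For the same values of $\mu$, the loss $L$ lies between $\frac32\theta_\infty(1-\mu_2)^{2/3}$ and $\frac32\theta_\infty$. Along the flow, up to loss $L$, we have $\sigma\ge(1-\mu_2)^{1/3}e^{-3\theta_\infty/2}$ and $w\ge\sigma^3/4$. By \eqref{eq:floor}, $\Pi_\infty$ has a positive infimum on $(0,\mu_2]$. Take $\mu_1$ to be half of it.
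\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(ii)]
It suffices to consider a sequence with $k\to\infty$ and $\theta\to\theta_\infty\in(\theta^*(b),\infty]$, and to show that an interval as in Claim \ref{cl:interval} exists for all but finitely many of its members. We work with $X^\mu$ and write $\ell(t)=\int_0^t\lambda$.

\emph{Case 1: $\theta_\infty<\infty$.} Then $d\to0$. Let $I=[\mu_1,\mu_2]$ and $L$ be as in Claim \ref{cl:limitmap}. All estimates below are uniform in $\mu\in I$.

On $[0,3d]$, \eqref{eq:R} gives $R\le4+6d$, so $\dot w\le3R^2\le V$ for a constant $V$. Hence $w(t)\le1+Vt$, and $\ell(3d)=O(1)$. Also, $m(t)\ge\mu e^{-b\ell(t)}$. So \eqref{eq:approx} applies, and
\[
X^\mu(t)=F_{\ell(t)}S(\mu)+O(d)\qquad\text{on }[0,3d].
\]
Fix $\eta\in(0,1]$. By \eqref{eq:start}, $\ell((1+\eta)d)=\eta^2L+o(1)$. Since $\ell$ is nondecreasing and $w$ strictly decreases along $F$, we have $w<1$ on $[(1+\eta)d,3d]$ for all large $k$. In particular, $\mu$ is regular with $t_1=2d$. Furthermore,
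\[
\ell(2d)=L+o(1),\qquad 0\le\ell(3d)-\ell(2d)=k\int_d^{(1+\eta)d}(w-1)^+dt\le2V\theta\eta .
\]
As $\eta$ is arbitrary, $\ell(3d)\to L$. Thus $\Pi\to\Pi_\infty$ uniformly on $I$, and $\Pi(I)\subset I$ for all large $k$.

\emph{Case 2: $\theta_\infty=\infty$.} Here $d$ need not be bounded, but $d\le\sqrt\theta$ once $k\ge1$. All estimates below are uniform in $\mu\in(0,1/2]$.

Since $3\Phi_0^2\ge1$, \eqref{eq:start} gives $\lambda(t)\ge k(t-d)$ on $[d,2d]$. So $\int_u^t\lambda\ge k(t-u)^2/2$ for $d\le u\le t\le2d$, and \eqref{eq:R} yields
\begin{equation}\label{eq:decay}
R(t)\le R(u)e^{-\alpha k(t-u)^2/2}+\sqrt{\frac{2\pi}{\alpha k}} .
\end{equation}
In particular, $R(2d)\le(4+2d)e^{-\alpha\theta/2}+o(1)=o(1)$.

Let $u$ be the first time in $[d,2d]$ with $R\le(2/\gamma_1)^{1/3}$, and put $t_1=\min(u+k^{-1/4},2d)$. We show that $R=o(1)$ on $[t_1,t_1+d]$, in three parts.
\begin{itemize}
\item On $[t_1,2d]$, this follows from \eqref{eq:decay} if $t_1<2d$, and from $R(2d)=o(1)$ otherwise.
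\item On $[d,u)$, we have $w\ge2$ by \eqref{eq:compare}. So $\lambda\ge k$ on $[2d,u+d)$, and \eqref{eq:R} gives $R\le\max(R(2d),2/(\alpha k))$ on $[2d,u+d]$.
\item On $[u+d,t_1+d]$, the function $R$ grows by at most $2k^{-1/4}$.
\end{itemize}
Hence, for all large $k$, every $\mu\in(0,1/2]$ is regular and $\Pi(\mu)<1/2$.

Now fix such a member of the sequence. On $[0,3d]$ we have $R\le4+6d$, so $\lambda$ is bounded independently of $\mu$. Since $\sigma(0)\ge2^{-1/3}$, both $\sigma$ and $w\ge\sigma^3/4$ have positive lower bounds there, also independent of $\mu$. As $\ell(2d)\ge\theta/2$, \eqref{eq:floor} gives a $\mu_1\in(0,1/2)$ with $\Pi\ge\mu_1$ on $(0,1/2]$. Take $I=[\mu_1,1/2]$.
\end{proof}

\subsection{Convergence}
We return to the original units and, as in \cite{vht}, write $x_1=\wmax-\hat W$ and $x_2=s-\hat s$. Define
\[
\beta=\frac{\hat s^2}{\tau}+\frac{\hat s}{3\hat W},\qquad \kappa=\frac{c\beta^3}{\hat s},\qquad \nu=\frac1{2\hat s}.
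\]

\begin{theorem}\label{thm:rate}
Let $b\in(0,1)$ and $c,C,\tau>0$. Every solution of \eqref{eq:model} that converges to the fixed point satisfies either $|x_1|+|x_2|=O(e^{-\nu t})$ or
\begin{equation}\label{eq:rate}
x_1(t)\sim\pm\frac1{\sqrt{2\kappa t}},\qquad x_2(t)\sim-\frac{\hat s^2}{\tau}x_1(t)\qquad\text{as }t\to\infty .
\end{equation}
The second alternative occurs for initial functions arbitrarily close to the fixed point.
\end{theorem}
\begin{proof}
After a shift of time, we may assume that the solution satisfies \eqref{eq:model} and is close to the fixed point on $[-\tau,\infty)$. Let
\[
z=x_2+\frac{\hat s^2}{\tau}x_1,\qquad \rho(t)=\max_{[t-\tau,t]}(|x_1|+|z|).
\]
The loss rate is $1/\hat s+x_1(t-\tau)/\tau+O(\rho^3)$, so
\begin{equation}\label{eq:x1}
\dot x_1=\left(\frac c{\hat s}+O(\rho)\right)\bigl(z-\beta x_1+O(x_1^2)\bigr)^3 .
\end{equation}
In particular, $x_1(t)-x_1(t-\tau)=O(\rho^3)$. Therefore
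\begin{equation}\label{eq:z}
\dot z=-\frac z{\hat s}+\frac{\hat s}{\tau}\bigl(x_1(t)-x_1(t-\tau)\bigr)+O(\rho^2)=-2\nu z+O(\rho^2).
\end{equation}
Define the nondecreasing functions
\[
U(t)=\max_{-\tau\le u\le t}e^{\nu u}|x_1(u)|,\qquad Z(t)=\max_{-\tau\le u\le t}e^{\nu u}|z(u)|,
\]
and let $\rho_T=\sup_{t\ge T}\rho(t)$. We have $e^{\nu t}\rho(t)\le e^{\nu\tau}(U(t)+Z(t))$. Variation of constants in \eqref{eq:z} then gives $Z(t)\le Z(T)+A\rho_T(U(t)+Z(t))$ for $t\ge T\ge0$, where $A$ depends only on the parameters. Once $A\rho_T\le1/2$, we obtain
\begin{equation}\label{eq:Z}
Z(t)\le2Z(T)+2A\rho_TU(t).
\end{equation}
If $U$ is bounded, so is $Z$, and the first alternative holds.

Suppose that $U\to\infty$. Since $\rho_T\to0$, \eqref{eq:Z} gives $Z=o(U)$. Call $t$ a \emph{record} if $e^{\nu t}|x_1(t)|=U(t)>0$. There are arbitrarily late records. At each late record, $|z|\le|x_1|$, so \eqref{eq:x1} gives $|\dot x_1|\le\nu|x_1|/2$ and
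\begin{equation}\label{eq:record}
\frac{d}{dt}\bigl(e^{\nu t}|x_1|\bigr)\ge\frac\nu2e^{\nu t}|x_1|>0 .
\end{equation}
The set of records is closed, and by \eqref{eq:record} it contains an interval to the right of each of its late points. So all sufficiently late times are records. Thus $x_1$ has a fixed sign eventually, and $z=o(x_1)$. Now \eqref{eq:x1} reads $\dot x_1=-(\kappa+o(1))x_1^3$. The derivative of $x_1^{-2}$ therefore tends to $2\kappa$, which gives \eqref{eq:rate}.

Finally, take a constant initial function with $z=0$ and with $x_1\ne0$ small. By Theorem \ref{thm:local}, the solution converges and $\rho_0$ is as small as we wish. Equations \eqref{eq:x1}--\eqref{eq:Z} hold from time $0$ on, and $Z(0)=0$, so $Z\le U$ throughout. Time $0$ is a record, so by \eqref{eq:record} every later time is a record and $U\to\infty$. Hence \eqref{eq:rate} holds for this solution.
\end{proof}

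\subsection*{Summary}
We have shown the following for system \eqref{eq:model}.
\begin{description}
\item[(a)] Every solution exists for all $t\ge0$ and is bounded.
\item[(b)] The fixed point is globally asymptotically stable if $bC\tau\ge1$ and $\theta\le1/25$.
\item[(c)] For each $\epsilon>0$ and all $\hat p\le p_0(b,\epsilon)$,
\begin{description}
\item[(i)] it is globally asymptotically stable if $\theta\le\theta^*(b)-\epsilon$;
\item[(ii)] it is not if $\theta\ge\theta^*(b)+\epsilon$, and a nonconstant periodic solution then exists.
\end{description}
\item[(d)] Every convergent solution is within $O(t^{-1/2})$ of the fixed point, and this exponent cannot be improved.
\end{description}

\section{Comparison with Simulations}\label{simulations}
The simulations in \cite{vht} use $b=0.2$ and $c=0.4$. A numerical evaluation of \eqref{eq:thetastar}, on which none of the proofs depend, gives $\theta^*(0.2)\approx3.5$. We convert 1 Gbps to $C=125{,}000$ packets per second, which reproduces the value $\hat s\approx4$ s reported there for $\tau=1$ ms. The threshold then corresponds to $\tau\approx23$ ms.

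\begin{center}
\begin{tabular}{r|r|l}
$\tau$ & $\theta$ & Behavior reported in \cite{vht}\\\hline
1 ms & 0.018 & converges\\
10 ms & 0.85 & converges, after a large transient\\
100 ms & 40 & converges from nearby initial conditions, but not from distant ones
\end{tabular}
\end{center}

Theorem \ref{thm:explicit} applies to the first row, so in that setting every solution converges. The other two rows have $\hat p$ of about $10^{-6}$ or less, and their values of $\theta$ fall on the sides of the threshold that Theorem \ref{thm:threshold} predicts. Since we have not computed $p_0$, this agreement is not a proof for those two particular settings.

\section{Conclusion}\label{conclusion}
The fixed point of the CUBIC fluid model is locally stable for every delay, but its global stability depends on the parameters. We gave an explicit sufficient condition for global stability. In the limit of small equilibrium loss probability, we showed that global stability is lost exactly when $cC^2\tau^5$ passes $\theta^*(b)^3$. In that limit, the critical delay therefore scales as $C^{-2/5}$. We also found the exact rate of convergence to the fixed point. It remains open to give an explicit value of $p_0$, to determine the stability of the periodic solution, and to treat other loss functions and flows with different delays.

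\end{document}
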